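# Invariance and Attraction of the Simplex: Limits for Distributed Population Dynamics with Bounded Revision Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Population dynamics on graphs usually keep the simplex invariant, but cannot restore the total mass after a disturbance. Mass dynamics were introduced to restore it, but their trajectories may leave the simplex. This paper studies how far the two properties can be combined in strictly concave potential games. The dynamics considered are time-invariant and locally Lipschitz. Each node reads only its neighbors, may hold any number of auxiliary states, and loses mass at a relative rate of at most $K$. All guarantees are required for every value of the auxiliary states.

Dynamics that never increase the constraint violation and reach the Nash equilibrium from every nonzero state exist if and only if the graph has radius at most two. If the violation must decay at a rate $\beta\le K$, the least worst-case steady-state error is given by an explicit linear program on every tree of cliques. It is of order $\min\{1,\beta d/K\}$ on every graph of diameter $d\ge3$. Finally, for separable games and $d\ge6$, invariance alone forces every mass deficit to obey a linear equation with one constant coefficient.

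*Key words:* Distributed optimization, population dynamics, anytime feasibility, lower bounds

## 1 Introduction

When a resource allocation algorithm drives a plant, its transient matters as much as its limit. A feasible allocation should stay feasible, and an allocation made infeasible by a disturbance should return to the feasible set. These are the closure and convergence requirements of fault-tolerant computing [2]. Faults and changes of topology also affect the internal variables of the controllers, so it is natural to ask for both properties whatever values those variables have.

Population dynamics [13] and their distributed versions [4] conserve mass, which gives invariance and excludes recovery. Barreiro-Gomez, Quijano and Ocampo-Martinez [5] split the graph into cliques and add mass dynamics at the shared nodes. A convergence factor $\beta$ pulls the state towards the simplex, and their simulations show faster recovery as $\beta$ grows. They also note that trajectories can be infeasible during transients, and therefore apply only the converged values to the plant. This raises two questions. Could a better design remove those transients? If they are removed, how fast can recovery be?

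Related methods obtain some of these properties. The dynamics in [6,17] converge from infeasible allocations, but do not keep the feasible set invariant for arbitrary auxiliary states. The method in [16] respects local constraints at all times, but needs a feasible start. The safe gradient flow [1] has both properties and is centralized; its distributed version [12] solves a regularized problem. In [14], feasibility and optimality are obtained when every local problem is strictly feasible for all values of the auxiliary variables, which fails for nonnegative variables sharing a budget. The closest result is the discrete-time algorithm in [15]. It preserves a coupling equality, contracts its violation geometrically, and converges exactly on every connected graph, but its variables have no sign constraint.

The contribution of this paper is to show that this combination is unavailable on most topologies when the variables are masses with a bounded revision rate, and to find the best substitute. For the continuous-time model of Section 2, exact convergence with a non-increasing violation is possible precisely on graphs of radius at most two. A prescribed recovery rate has a cost in accuracy. That cost is determined exactly on trees of cliques, which are the topologies produced by the optimal sets of cliques in [5], and within a factor of four on all graphs of diameter at least three. The trade-off studied in [15] concerns the buffer of one algorithm. The lower bounds here cover every protocol in the model, with any amount of memory.

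Section 2 defines the model. Section 3 shows when a network-wide convergence factor is forced. Section 4 proves the radius characterization. Section 5 determines the cost of the recovery rate and gives an example. Section 6 concludes.

### Notation

Vectors and matrices are bold, and sets of nodes are calligraphic. The vector of ones is $\mathbb 1_N$, and $\mathbf e_i$ is a unit coordinate vector. For a set of nodes $\mathcal U$, write $x(\mathcal U)=\sum_{i\in\mathcal U}x_i$. Also, $[t]_+=\max\{t,0\}$ and $0^0=1$.

## 2 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, diameter $d$, and radius $r=\min_u\max_v\operatorname{dist}(u,v)$. Let $\mathcal B_k(v)$ be the set of nodes within distance $k$ of $v$, and let $\mathcal N_v=\mathcal B_1(v)$. Two nodes are *far* if their distance is at least three. Thus $r\ge3$ means that every node is far from some other node.

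Node $i$ represents a strategy and holds a mass $x_i\ge0$. Given the social mass $m>0$, define

$$E(\mathbf x)=x(\mathcal V)-m,\qquad \Delta=\{\mathbf x\in\mathbb R_+^N:E=0\},\qquad \Delta^-=\{\mathbf x\in\mathbb R_+^N:E\le0\}.$$

**Assumption 1** *The game is $\mathbf F=\nabla f$, where $f$ is strictly concave and twice continuously differentiable on $\mathbb R_+^N$. Each $F_i$ depends only on the masses in $\mathcal N_i$.*

The unique Nash equilibrium $\mathbf x^*$ is the maximizer of $f$ on $\Delta$. A game is *separable* if each $F_i$ depends only on $x_i$. The *test game* with parameter $\mathbf a\in\mathbb R^N$ is $F_i=a_i-x_i$. If $\mathbf a\in\Delta$, its equilibrium is $\mathbf a$.

Node $i$ also holds a memory $\mathbf z_i\in\mathcal Z_i$, where $\mathcal Z_i$ is a nonempty closed subset of a Euclidean space of any dimension. Its data are $s_i=(x_i,\mathbf z_i,F_i)$, where $F_i$ is the whole fitness function. A *protocol* is a system

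$$\dot x_i=g_i(s_j:j\in\mathcal N_i),\qquad \dot{\mathbf z}_i=\mathbf h_i(s_j:j\in\mathcal N_i).\tag{1}$$

The maps may be designed with full knowledge of $\mathcal G$ and $m$. For each game, they are locally Lipschitz in the state, and every solution starting in $\mathbb R_+^N\times\prod_i\mathcal Z_i$ stays there for all $t\ge0$. The scheme in [5] has this information structure, with the local copies and the population masses as memory.

**Assumption 2** *There is a constant $K>0$, the revision rate, such that $g_i\ge-Kx_i$ for all nodes, states and games.*

This holds when agents can leave a strategy only at the rings of a clock of rate $K$, as in [13]. No bound is placed on the creation of mass or on the speed of the memory.

Let $D=\sum_ig_i$, so that $\dot E=D$. A protocol

i) is *invariant* if $D=0$ whenever $E=0$;

ii) is *safe* if $ED\le0$, so that $|E|$ never increases;

iii) has *recovery rate* $\beta>0$ if $ED\le-\beta E^2$, so that $|E(t)|\le e^{-\beta t}|E(0)|$;

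iv) is *exact* if $\mathbf x(t)\to\mathbf x^*$ whenever $\mathbf x(0)\ne\mathbf 0$.

Each property refers to all games and all values of the memory. Property iii) implies ii), which implies i) by continuity. Letting $x(\mathcal V)\to\infty$ in iii) shows that $\beta\le K$.

The lower bounds use cut-and-paste arguments, which are standard in distributed computing (see, e.g., [10]). Given states of several test games and as many disjoint sets of nodes, the *pasted state* takes the data on each set from the corresponding state. The remaining nodes receive zero mass and fixed values of $\mathbf z_i$ and $a_i$. The result is again a state of a test game.

**Lemma 1** *i) If $u$ and $v$ are far, the change in $D$ caused by changing $s_u$ does not depend on $s_v$.*

*ii) If $r\ge3$ and the protocol is invariant, there is a Lipschitz function $D_0$ on $\Delta^-$ such that $D=D_0(\mathbf x)$ for all $\mathbf x\in\Delta^-$, all memories and all separable games.*

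PROOF. No neighborhood contains both $u$ and $v$, so no $g_i$ depends on both $s_u$ and $s_v$. This gives i). For ii), change $(\mathbf z_u,F_u)$ and choose $v$ far from $u$. The resulting change in $D$ is unaffected by raising $x_v$ until $\mathbf x\in\Delta$, where it is zero. Apply this to each node in turn. ■

In particular, if $u,v$ are far and all four arguments lie in $\Delta^-$, then

$$D_0(\mathbf x+s\mathbf e_u+t\mathbf e_v)+D_0(\mathbf x)=D_0(\mathbf x+s\mathbf e_u)+D_0(\mathbf x+t\mathbf e_v).\tag{2}$$

As in [15], the constructions first compute the equilibrium in memory and then move the actual masses. The computation uses the dynamics and the Lyapunov argument of [17], repeated here because $f$ need not be separable.

**Lemma 2** *There are memory dynamics of the form (1) that give each node $j$ a vector $\mathbf y^j\in\Delta$, Lipschitz in $\mathbf z_j$, such that $\mathbf y^j(t)\to\mathbf x^*$ from every initial memory.*

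PROOF. Let $\mathbf L$ be the graph Laplacian and $\mathbf w=(\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\mu)\in\Omega=\mathbb R_+^N\times\mathbb R^{2N}$. With $\Pi_\Omega$ the Euclidean projection, set

$$\boldsymbol\Phi=\Big(\boldsymbol\lambda-\mathbf F(\boldsymbol\xi),\ \tfrac mN\mathbb 1_N-\boldsymbol\xi+\mathbf L\boldsymbol\lambda+\mathbf L\boldsymbol\mu,\ -\mathbf L\boldsymbol\lambda\Big),\qquad \dot{\mathbf w}=\Pi_\Omega(\mathbf w-\boldsymbol\Phi)-\mathbf w .$$

These dynamics are local and preserve $\Omega$, and $\boldsymbol\Phi$ is monotone. The KKT conditions give a point $\mathbf w^*=(\mathbf x^*,\lambda^*\mathbb 1_N,\boldsymbol\mu^*)$ with $\boldsymbol\Phi(\mathbf w^*)^\top(\mathbf w-\mathbf w^*)\ge0$ on $\Omega$.

The gap function $\max_{\mathbf v\in\Omega}\{\boldsymbol\Phi^\top(\mathbf w-\mathbf v)-\frac12\|\mathbf w-\mathbf v\|^2\}$ is nonnegative. Its gradient is $\boldsymbol\Phi+\dot{\mathbf w}-\mathbf J^\top\dot{\mathbf w}$, where $\mathbf J$ is the Jacobian of $\boldsymbol\Phi$ [9]. Let $V$ be this function plus $\frac12\|\mathbf w-\mathbf w^*\|^2$. The projection satisfies $(\boldsymbol\Phi+\dot{\mathbf w})^\top(\mathbf w+\dot{\mathbf w}-\mathbf w^*)\le0$, and monotonicity gives $\dot{\mathbf w}^\top\mathbf J\dot{\mathbf w}\ge0$. Hence

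$$\dot V\le-\boldsymbol\Phi^\top(\mathbf w-\mathbf w^*)\le(\boldsymbol\xi-\mathbf x^*)^\top\big(\mathbf F(\boldsymbol\xi)-\mathbf F(\mathbf x^*)\big).$$

The last expression is negative unless $\boldsymbol\xi=\mathbf x^*$. Thus $\mathbf w$ is bounded, and Barbalat's lemma gives $\boldsymbol\xi\to\mathbf x^*$.

For $j\ne v$, fix a neighbor $n(j,v)$ of $j$ that is closer to $v$, and put $n(v,v)=v$. Let $\zeta_v^v=\xi_v$, and let node $j\ne v$ run $\dot\zeta_v^j=\zeta_v^{n(j,v)}-\zeta_v^j$. Induction on the distance gives $\zeta^j_v\to x_v^*$. Take $\mathbf y^j=\Pi_\Delta(\boldsymbol\zeta^j)$. ■

## 3 Rigidity of the convergence factor

The design in [5] uses one convergence factor for the whole network. For invariant protocols, this is often the only possibility. Let $\mathcal G^{\rm far}$ be the graph on $\mathcal V$ whose edges are the far pairs. An isolated node counts as a bipartite component.

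**Theorem 1** *Suppose that $\mathcal G^{\rm far}$ has no bipartite component, which holds whenever $d\ge6$. Then every invariant protocol has a constant $\beta\in\mathbb R$ such that*

$$D=-\beta E$$

*in every separable game, at every state with $x(\mathcal N_i)\le m$ for all $i$. Conversely, if $\mathcal G^{\rm far}$ has a bipartite component, there is a safe protocol for which no such constant exists.*

PROOF. If $d\ge6$, take a shortest path $u_0,\dots,u_6$. The nodes $u_0,u_3,u_6$ form a triangle in $\mathcal G^{\rm far}$, and every node is far from $u_0$ or from $u_6$. Thus $\mathcal G^{\rm far}$ is connected and not bipartite.

Under the hypothesis $r\ge3$, so $D_0$ is defined. Let $u$ be far from both $v$ and $v'$, and let $\mathbf x+t\mathbf e_v\in\Delta^-$ with $\mathbf x\ge\mathbf 0$ and $t\ge0$. By Lemma 1, neither $D_0(\mathbf x+t\mathbf e_v)-D_0(\mathbf x)$ nor $D_0(\mathbf x+t\mathbf e_{v'})-D_0(\mathbf x)$ depends on $x_u$. Raising $x_u$ until $\mathbf x+t\mathbf e_v\in\Delta$ shows that these differences are equal. Hence mass can be moved along any even walk of $\mathcal G^{\rm far}$ without changing $D_0$.

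Any two nodes of a non-bipartite component are joined by an even walk. Therefore $D_0$ depends only on the total masses $t_1,\dots,t_n$ of the components. Each component contains a far pair, so (2) and continuity make $D_0$ affine in each $t_l$. On every box in its domain, it is then a polynomial of degree at most one in each variable, and overlapping boxes give the same polynomial. This polynomial vanishes on a relatively open part of the hyperplane $\sum_lt_l=m$, so it is divisible by $\sum_lt_l-m$. The quotient has degree zero in every variable. Call it $-\beta$.

It remains to treat $E>0$. Fix the game and the memory, and let $R=D+\beta E$. Let $\mathbf x|_{\mathcal U}$ be $\mathbf x$ with the entries outside $\mathcal U$ set to zero. By inclusion–exclusion,

$$R(\mathbf x)=\sum_{\mathcal T\subseteq\mathcal V}\ \sum_{\mathcal U\subseteq\mathcal T}(-1)^{|\mathcal T\setminus\mathcal U|}R(\mathbf x|_{\mathcal U}).$$

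Since $R$ is a sum of functions of single neighborhoods, the inner sum vanishes unless $\mathcal T\subseteq\mathcal N_i$ for some $i$. In that case every $\mathbf x|_{\mathcal U}$ lies in $\Delta^-$, where $R=0$.

For the converse, let $\chi_i=\pm1$ on the two sides of a bipartite component, and $\chi_i=0$ elsewhere. If $u,v$ are far, the coefficient of $x_ux_v$ in $(\boldsymbol\chi^\top\mathbf x)E(\mathbf x)$ is $\chi_u+\chi_v=0$. This product is therefore a sum of polynomials $Q_i$, each involving only the masses in $\mathcal N_i$. Put $\bar x_i=\min\{x_i,m\}$ and

$$g_i=K\big(m/N-\bar x_i-\epsilon Q_i(\bar{\mathbf x})\big).$$

Then $D=-K(1+\epsilon\boldsymbol\chi^\top\bar{\mathbf x})E(\bar{\mathbf x})$. For small $\epsilon>0$, this protocol is safe and satisfies Assumption 2, and $D/E$ is not constant on $\Delta^-\setminus\Delta$. ■

Consequently, in separable games with $d\ge6$, an invariant protocol cannot remove a deficit in finite time. Nor can it use its memory to adapt the speed at which the deficit closes.

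## 4 Safe and exact dynamics

The next two theorems show that a safe and exact protocol exists if and only if $r\le2$. No rate of recovery is imposed.

**Theorem 2** *Let $r\ge3$. Under Assumptions 1 and 2, no safe protocol is exact. The same holds for every invariant protocol whose drift $D$ is continuously differentiable in $\mathbf x$.*

PROOF. Suppose that such a protocol is exact. It will be shown that $D_0\equiv0$. A solution with $0<x(\mathcal V)<m$ then keeps its total mass, which is a contradiction.

*Step 1: $D_0\ge0$.* For a safe protocol this is immediate. In the differentiable case, suppose $D_0(\mathbf x)<0$, and take a far pair $u,v$. Raising $x_u$ until $\Delta$ is reached brings $D_0$ to zero, so $\partial D_0/\partial x_u>0$ somewhere on that segment. This derivative does not depend on $x_v$. It is therefore positive at some $\mathbf a\in\Delta$, and by continuity $\mathbf a$ can be chosen with positive entries. Integrating along $\mathbf e_u$ gives $D_0<0$ at all points near $\mathbf a$ with $E<0$.

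Run the test game $\mathbf a$ from a nonzero state with $E<0$. Since $|D_0|\le C|E|$ for some constant $C$, the violation stays negative. By exactness $\mathbf x(t)\to\mathbf a$. Thus $E$ is eventually negative and decreasing, which contradicts $E\to0$.

*Step 2: $D_0\le D_0(\mathbf 0)$.* Let $\mathbf x$ have deficit $\delta=-E(\mathbf x)$, and let $0\le t\le\delta$. For any $u$, choose $v$ far from $u$. Identity (2) and Step 1 give

$$D_0(\mathbf x)=D_0(\mathbf x+t\mathbf e_u)+D_0(\mathbf x+(\delta-t)\mathbf e_v)\ge D_0(\mathbf x+t\mathbf e_u).$$

Hence $D_0$ is non-increasing in every coordinate.

*Step 3: $D_0(\mathbf 0)\le0$.* Fix a far pair $u,v$ and small numbers $\epsilon>0$, $\eta\ge0$. Define $\mathbf a\in\Delta$ by $a_v=\epsilon$ and $a_i=\eta$ for $i\ne u,v$. Obtain $\mathbf a'$ by exchanging the entries $u$ and $v$. Take solutions $\mathbf x(t)\to\mathbf a$ and $\mathbf x'(t)\to\mathbf a'$ of the two test games.

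At each time, paste the first solution on $\mathcal N_u$ with the second on $\mathcal N_v$. The pasted mass vector $\mathbf p(t)$ tends to $\mathbf p^0+a_u(\mathbf e_u+\mathbf e_v)$, where $\mathbf p^0$ equals $\eta$ on $(\mathcal N_u\cup\mathcal N_v)\setminus\{u,v\}$ and zero elsewhere. Nodes $u$ and $v$ see the same data as in their own solutions. Applying Assumption 2 to all other nodes gives

$$\dot x_u+\dot x_v'\le D(\text{pasted state})+K\sum_{i\ne u,v}p_i .$$

By Lemma 1 i), this value of $D$ equals its value with $p_u$ set to zero, plus its value with $p_v$ set to zero, minus its value with both set to zero. These three states have limiting mass at most $m-\epsilon$, so they eventually lie in $\Delta^-$. Since $x_u+x_v'$ is bounded below, its derivative cannot remain below a negative constant. Hence

$$0\le D_0(\mathbf p^0+a_u\mathbf e_u)+D_0(\mathbf p^0+a_u\mathbf e_v)-D_0(\mathbf p^0)+KN\eta .$$

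Let $\eta\to0$ and then $\epsilon\to0$. The first two terms tend to zero, so $D_0(\mathbf 0)\le0$. Together, the three steps give $D_0\equiv0$. ■

**Remark 1** *With $\eta>0$, the proof uses only games with positive equilibria, so excluding extinction at equilibrium does not help. With $\eta=0$, Assumption 2 can be replaced by boundedness of all solutions. The pasted states then lie in a compact set, on which invariance of $\mathbb R_+^N$ and Lipschitz continuity supply a constant $K$.* ◇

**Theorem 3** *Let $r\le2$. For every $K>0$, there is a protocol satisfying Assumption 2 that is safe and exact for the games of Assumption 1, and whose drift $D$ is smooth.*

PROOF. Take a spanning tree of depth at most two in which all $k$ neighbors of the root $c$ are its children. Put $\sigma_c=x_c$. For a neighbor $a$ of $c$, let $\sigma_a$ be the total mass of $a$ and its children. Besides the memory of Lemma 2, the nodes $a\in\mathcal N_c$ run the filters

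$$\dot{\hat\sigma}_a=\sigma_a-\hat\sigma_a,\qquad \dot{\hat E}_c=\sum_{a\in\mathcal N_c}\hat\sigma_a-m-\hat E_c,\qquad \dot{\hat E}_a=\hat E_c-\hat E_a\quad(a\ne c).$$

Define

$$\theta_a=\frac{\hat E_a^2}{1+\hat E_a^2},\qquad b=\frac{\theta_cx_c}{1+x_c},\qquad \delta_i=x_i-y_i^i .$$

The mass dynamics are the sum of three local terms:

i) along each tree edge and in each direction, a transfer from $i$ to $j$ at rate $x_i\min\{1,[\delta_i-\delta_j]_+\}$, which is a saturated distributed Smith rule [4];

ii) a transfer from each $i\ne c$ to its parent $j$ at rate $\theta_jx_i+[x_i-m]_+$;

iii) the term $b(Nm-\sigma_a)$ at each neighbor $a$ of $c$, and the term $-b\,(x_c+(kN-1)m)$ at $c$.

The transfers cancel in the sum, and the terms iii) give $D=-bE$. Thus $D$ is smooth, the protocol is safe, and the masses are bounded.

The outgoing transfers of each node, and the term iii) at $c$, are bounded by a constant times the mass of that node. For a neighbor $a$ of $c$, the bound $0\le b\le1$ gives

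$$b(Nm-\sigma_a)+\sum_{i\text{ child of }a}[x_i-m]_+\ge-x_a .$$

Hence there is a constant $K'$ such that, for every node $j$,

$$g_j\ge-K'x_j+\sum_{i\text{ child of }j}\theta_jx_i.\tag{3}$$

A rescaling of time turns $K'$ into $K$. It remains to prove exactness.

Let $\mathbf x(0)\ne\mathbf 0$. Since $\dot E=-bE$, the total mass is bounded away from zero and $E$ has a limit $E_\infty$. The sum of the $\hat\sigma_a$ is a stable filter of the total mass, so every $\hat E_a$ tends to $E_\infty$.

Suppose $E_\infty\ne0$. Then $b$ is integrable on $[0,\infty)$ and every $\theta_a$ has a positive limit, so $x_c$ is integrable. Integrating (3), first at $c$ and then at its children, shows that every $x_i$ is integrable. This contradicts the lower bound on the total mass. Hence $E_\infty=0$, and the terms ii) and iii) tend to zero.

Put $\boldsymbol\delta^*=\mathbf x-\mathbf x^*$ and $V=\frac12\|\boldsymbol\delta^*\|^2$. By Lemma 2, $\dot V=-\Gamma(\mathbf x)+o(1)$, where

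$$\Gamma(\mathbf x)=\sum_{(i,j)}x_i\min\{1,[\delta_i^*-\delta_j^*]_+\}(\delta_i^*-\delta_j^*)\ge0$$

and the sum runs over both orientations of the tree edges. Let $\mathbf x\in\Delta\setminus\{\mathbf x^*\}$. The largest entry of $\boldsymbol\delta^*$ is positive, and some tree edge joins a maximizer $i$ to a non-maximizer. Since $x_i\ge\delta_i^*>0$, it follows that $\Gamma(\mathbf x)>0$.

The solution approaches the compact set $\Delta$. For each $\epsilon>0$ and all large $t$, the derivative $\dot V$ is therefore below a negative constant whenever $V\ge\epsilon$. Thus $V\to0$. ■

**Remark 2** *Each requirement is attainable separately on every connected graph. The protocol $\dot x_i=K(y_i^i-x_i)$ is exact. The transfers i) alone, on any spanning tree, conserve mass and converge to $\mathbf x^*$ from every point of $\Delta$.* ◇

## 5 The cost of the recovery rate

Fix $0<\beta\le K$, and put $\tau=\beta/K$ and $q=1-\tau$. The *error* of a protocol is the supremum, over games and initial states, of

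$$\limsup_{t\to\infty}\frac{\|\mathbf x(t)-\mathbf x^*\|_1}{2m}.$$

This is the fraction of the mass that remains misplaced. Let $\varepsilon^*(\mathcal G)$ be the infimum of the error over protocols with revision rate $K$ and recovery rate $\beta$. Define

$$\Lambda(\mathcal G)=\max_{\boldsymbol\kappa}\ \min_{v\in\mathcal V}\ \sum_{j\in\mathcal V}\kappa_j\,q^{[\operatorname{dist}(j,v)-1]_+},\tag{4}$$

where $\boldsymbol\kappa$ ranges over the probability vectors on $\mathcal V$. This linear program is a close relative of the fractional version [11] of exponential domination [8]. Summing a geometric series gives

$$\sum_j\kappa_j\,q^{[\operatorname{dist}(j,v)-1]_+}=\tau\sum_{k\ge1}q^{k-1}\kappa(\mathcal B_k(v)).\tag{5}$$

A *tree of cliques*, or block graph, is a connected graph whose blocks are complete. An optimal set of cliques in [5] covers the nodes and keeps them connected, using the fewest cliques and then the fewest links. Its links always form a tree of cliques. Indeed, any cycle in the node–clique incidence graph can be broken by removing a node from a clique, which preserves connectivity and adds no link.

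### 5.1 Lower bound

Fix a protocol with revision rate $K$ and recovery rate $\beta$. For each node $v$, take a solution $\mathbf x^v(t)$ of the test game $m\mathbf e_v$ that starts, and hence stays, in $\Delta$. Choose a sequence of horizons tending to infinity along which the time average of every $\mathbf x^v/m$ converges to a probability vector $\bar{\mathbf x}^v$. For $k\ge1$, set

$$\nu(v,k)=\bar x^v(\mathcal B_{k-1}(v))-q\,\bar x^v(\mathcal B_k(v)).$$

**Lemma 3** *If the balls $\mathcal B_{k_l}(v_l)$ are pairwise disjoint, then $\sum_l\nu(v_l,k_l)\le\tau$.*

PROOF. At each time, paste the solutions for the nodes $v_l$ on their respective balls. Let

$$S=\sum_lx^{v_l}(\mathcal B_{k_l-1}(v_l)),\qquad U=\sum_lx^{v_l}(\mathcal B_{k_l}(v_l))\ge S .$$

The pasted state has total mass $U$. The nodes counted in $S$ see the same data as in their own solutions, and the other nodes hold mass $U-S$. By Assumption 2,

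$$\dot S\le D(\text{pasted state})+K(U-S).$$

If $S>m$, then $U>m$ and $D\le-\beta(U-m)$, so $\dot S\le K(qU+\tau m-S)$. If $S\le m$, then $qU+\tau m-S\ge\tau(m-S)\ge0$. Therefore, for almost every $t$,

$$\frac{\mathrm d}{\mathrm dt}[S-m]_+\le K(qU+\tau m-S).$$

Since $S$ is bounded, the time average of the left side tends to zero. Averaging and dividing by $Km$ proves the claim. ■

The next lemma is a classical duality for subtrees (see [3]). Its short proof is included.

**Lemma 4** *Let finitely many subtrees $\mathcal U_l$ of a tree have real weights $\nu_l$. If every pairwise disjoint subfamily has total weight at most $\tau$, there is a probability vector $\boldsymbol\kappa$ on the nodes such that $\tau\kappa(\mathcal U_l)\ge\nu_l$ for all $l$.*

PROOF. Root the tree, and call the node of a subtree nearest to the root its top. Visit the nodes in order of decreasing depth. At node $j$, choose the least $\rho_j\ge0$ such that $\rho(\mathcal U_l)\ge\nu_l$ for all subtrees with top $j$. If $\rho_j>0$, mark one of them for which equality holds.

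Now visit the nodes in order of increasing depth. Select the subtree marked at $j$ whenever $\rho_j>0$ and $j$ is not yet covered by a selected subtree. If two subtrees meet, the one whose top is no deeper contains the top of the other. Hence the selected subtrees are disjoint. They cover the support of $\boldsymbol\rho$ and satisfy equality, so $\sum_j\rho_j\le\tau$. Add the missing weight at any node and divide by $\tau$. ■

**Theorem 4** *Let $\mathcal H$ be a subgraph of $\mathcal G$ that is a tree of cliques and whose distances agree with those of $\mathcal G$. Every protocol on $\mathcal G$ with revision rate $K$ and recovery rate $\beta$ has error at least $1-\Lambda(\mathcal H)$.*

PROOF. Take a spanning tree of $\mathcal H$. A path between two nodes of a block stays in that block, so every block is connected in the tree. A closed neighborhood in $\mathcal H$ is the union of the blocks through a node, so it is also connected in the tree. By induction on $k$, every ball $\mathcal B_k^{\mathcal H}(v)$ of $\mathcal H$ is a subtree.

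Give this ball the weight $\nu(v,k)$, for $1\le k\le N$. Two balls in a graph are disjoint exactly when the distance between their centers exceeds the sum of their radii. Thus disjoint balls of $\mathcal H$ correspond to disjoint balls of $\mathcal G$. Lemmas 3 and 4 give a probability vector $\boldsymbol\kappa$ on $\mathcal H$ such that

$$\nu(v,k)\le\tau\kappa(\mathcal B_k^{\mathcal H}(v)).$$

For $k>N$, both sides equal $\tau$. Telescoping now gives, for every node $v$ of $\mathcal H$,

$$\bar x_v^v=\sum_{k\ge1}q^{k-1}\nu(v,k)\le\tau\sum_{k\ge1}q^{k-1}\kappa(\mathcal B_k^{\mathcal H}(v)).$$

By (4) and (5), some $v$ has $\bar x_v^v\le\Lambda(\mathcal H)$. On $\Delta$, one has $\|\mathbf x-m\mathbf e_v\|_1/(2m)=1-x_v/m$. The upper limit of this quantity along $\mathbf x^v(t)$ is at least its limiting average $1-\bar x_v^v$. ■

### 5.2 A matching protocol

The construction injects mass according to an optimal $\boldsymbol\kappa$, routes it along shortest paths, and removes mass everywhere at rate $\beta$. Its error comes from the mass in transit.

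**Theorem 5** *On every connected graph there is a protocol with revision rate $K$ and $D=-\beta E$ whose error is at most $1-\Lambda(\mathcal G)$. Under Assumption 1, its masses converge from every initial state.*

PROOF. Let $\boldsymbol\kappa$ attain (4). With $n(j,v)$ as in Lemma 2, let $\mathbf P_v$ be the matrix that sends $\mathbf e_j$ to $\mathbf e_{n(j,v)}$. Define the probability vectors

$$\boldsymbol\pi^v=\tau\sum_{k\ge1}q^{k-1}(\mathbf P_v)^k\boldsymbol\kappa .$$

They satisfy $\boldsymbol\pi^v=\mathbf P_v(q\boldsymbol\pi^v+\tau\boldsymbol\kappa)$, and (5) gives $\pi_v^v\ge\Lambda(\mathcal G)$. For $\mathbf y\in\Delta$ and $s\ge0$, set

$$\mathbf X(\mathbf y)=\sum_vy_v\boldsymbol\pi^v,\qquad R_{ij}(\mathbf y)=\sum_{v:\,n(j,v)=i}y_v\pi_j^v,$$

$$A_{ij}(s,\mathbf y)=\frac{s\,R_{ij}(\mathbf y)}{\max\{s,X_j(\mathbf y)\}}+\begin{cases}[s-X_j(\mathbf y)]_+&\text{if }i=j,\\0&\text{otherwise,}\end{cases}$$

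with $0/0=0$. Note that $\sum_iR_{ij}=X_j$. Hence $A_{ij}$ is nonnegative, non-decreasing in $s$, zero unless $i\in\mathcal N_j$, and satisfies $\sum_iA_{ij}(s,\mathbf y)=s$. It is also Lipschitz, because the partial derivatives of $sR/\max\{s,X\}$ are bounded by one in absolute value when $0\le R\le X$.

The protocol is $\dot x_i=K(W_i-x_i)$, where

$$W_i=\sum_{j\in\mathcal N_i}\Big(qA_{ij}(x_j,\mathbf y^j)+\tau\kappa_j\sum_{v:\,n(j,v)=i}y_v^j\Big).$$

For all values of the memory, $W_i\ge0$ and $\sum_iW_i=q\,x(\mathcal V)+\tau m$. This gives Assumption 2 and $D=-\beta E$. In particular, $\mathbf x$ is bounded.

Let $\mathbf W^*(\mathbf x)$ be the vector $\mathbf W$ with every $\mathbf y^j$ replaced by $\mathbf x^*$, and let $\mathbf X^*=\mathbf X(\mathbf x^*)$. Then

$$\mathbf W^*(\mathbf X^*)=\sum_vx_v^*\mathbf P_v(q\boldsymbol\pi^v+\tau\boldsymbol\kappa)=\mathbf X^* .$$

As in [7], monotonicity and conservation give $\sum_i|A_{ij}(s,\mathbf y)-A_{ij}(s',\mathbf y)|=|s-s'|$. Hence $\mathbf W^*$ is a contraction with factor $q$ in the $1$-norm.

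By Lemma 2, $\dot{\mathbf x}=K(\mathbf W^*(\mathbf x)-\mathbf x)+o(1)$. Variation of constants shows that $\ell=\limsup_t\|\mathbf x-\mathbf X^*\|_1$ satisfies $\ell\le q\ell$. Thus $\mathbf x\to\mathbf X^*$. Finally,

$$\|\mathbf X^*-\mathbf x^*\|_1\le\sum_vx_v^*\|\boldsymbol\pi^v-\mathbf e_v\|_1\le2m\,(1-\Lambda(\mathcal G)).\qquad■$$

### 5.3 Consequences and discussion

**Corollary 1** *If $\mathcal G$ is a tree of cliques, then $\varepsilon^*(\mathcal G)=1-\Lambda(\mathcal G)$, and the infimum is attained. On every connected graph with $d\ge3$,*

$$\max\Big\{\frac{1-q^{d-2}}2,\ 1-\frac{1+2/\tau}{d+1}\Big\}\le\varepsilon^*(\mathcal G)\le1-q^{r-1},\tag{6}$$

*and the two sides differ by a factor of at most four.*

PROOF. The first statement follows from Theorems 4 and 5. For the upper bound in (6), concentrate $\boldsymbol\kappa$ at a center of $\mathcal G$.

For the lower bound, let $\mathcal H$ be a shortest path with nodes $0,\dots,d$. Since $q^s+q^t\le1+q^{s+t}$ for $s,t\ge0$, averaging the sum in (4) over the two endpoints gives $\Lambda(\mathcal H)\le(1+q^{d-2})/2$. Averaging over all nodes gives $\Lambda(\mathcal H)\le(1+2/\tau)/(d+1)$.

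Lastly, $r-1\le2(d-2)$, so $1-q^{r-1}\le2(1-q^{d-2})$. ■

Thus, for $d\ge3$ and a tolerated error $\varepsilon\le1/4$, the best recovery rate is of order $K\varepsilon/d$. If $\beta/K$ is held fixed while the diameter grows, the worst-case fraction of misplaced mass tends to one.

**Example 5.1** Consider the cliques $\{1,2,3\}$, $\{3,4,5,6\}$ and $\{6,7\}$ from Example 2.1 of [5]. Here $r=2$, so a safe and exact protocol exists. However, $d=3$, so (6) gives $\varepsilon^*\ge\tau/2$. The choice $\kappa_3=\kappa_6=1/2$ attains this bound, and therefore

$$\varepsilon^*=\frac{\beta}{2K}.$$

On this graph safe recovery is compatible with exactness, but no positive recovery rate is. On a path with six nodes, even safe recovery is incompatible with exactness. □

**Remark 3** *Theorem 4 also holds for time-varying protocols, because states are pasted at a common instant. If nodes can read data up to $h$ hops away, the lower bounds apply to the graph that joins all nodes within distance $h$.* ◇

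**Remark 4** *A small tolerance does not restore exactness. Suppose only that $D\le-\beta(E-\delta)$ whenever $E>\delta\ge0$, and that the protocol is exact with revision rate $K$. The proof of Lemma 3, with $[S-m-\delta]_+$ in place of $[S-m]_+$, gives $\sum_l\nu(v_l,1)\le\tau(1+\delta/m)$ for pairwise far nodes $v_l$. Exactness gives $\nu(v_l,1)=\tau$. Hence $n$ pairwise far nodes force $\delta\ge(n-1)m$.* ◇

## 6 Concluding remarks

For the protocols of Section 2, the transient violations observed in [5] cannot be designed away. If the radius is at least three, every exact protocol increases the violation at some state. If a recovery rate is guaranteed and the diameter is at least three, some mass remains misplaced in the worst case, and on trees of cliques the least fraction is $1-\Lambda(\mathcal G)$. These limits hold although every node can compute the equilibrium in its memory. They depend on the sign constraint and on requiring the guarantees for all memory values.

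Outside trees of cliques, the exact value of $\varepsilon^*$ remains open in general. In particular, the results do not decide which graphs of diameter two without a universal node admit an exact protocol with a positive recovery rate.
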